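# The Price of Simpson's Paradox for the AUC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population and personalized AUCs of clustered data are the two ends of a chain of stratified AUCs, and the chain may cross 1/2 at every step. We determine how unequal the cluster sizes must be for this to happen. Imbalance is measured by $\kappa$, the mean log deviation of the control counts plus that of the case counts. Suppose first that the stochastic order of cases and controls reverses in every stratum. Then the least $\kappa$ is given exactly, for any number of steps and any margins, by a sum of Bhattacharyya distances between logistic distributions. If only the average AUC must reverse, order $\delta^{-2}$ reversals with margin $\delta$ can occur with equal cluster sizes. Our main theorem shows that beyond this allowance the price is asymptotically the same. With no assumption on the marker or on its dependence on the cluster sizes, the least $\kappa$ permitting $L$ reversals is $(3+o(1))\delta^2L$ as $\delta\to0$ and $\delta^2L\to\infty$.

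keywords: AUC, Simpson's paradox, clustered data, informative cluster size, Bhattacharyya distance

## 1 Introduction

The AUC of a marker observed in clusters may be computed after pooling the clusters [11], or it may be computed within each cluster and then averaged. [10] calls these the population AUC $\theta_{12}$ and the personalized AUC $\theta_{11}$. It proves that $\frac12\theta_{11}^2\le\theta_{12}\le1-\frac12(1-\theta_{11})^2$ when the numbers of cases and controls are the same in every cluster. It also shows by example that informative cluster sizes can produce more extreme disagreement.

Personalization seldom takes a single step. Visits are grouped into patients, patients into hospitals, and hospitals into regions, and an analyst may add covariates one at a time. Each level of stratification has its own AUC, and each refinement may reverse the previous conclusion. We ask how much imbalance in the cluster sizes such a sequence of reversals requires. The imbalance can be computed without seeing the marker, so an answer limits every analysis of every marker on the given clusters.

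The answer is governed by $B(\delta)$, the Bhattacharyya distance between two shifted logistic distributions with AUC $\frac12+\delta$. When the stochastic order of the two classes reverses in every stratum, a reversal of margin $\delta$ costs exactly $B(\delta)$ (Theorem 1). The general case is harder, because no price can be attached to a single step. A long run of small reversals can be free, and a little imbalance might conceivably make another free run possible. We show that this gives no saving to leading order (Theorem 3). The tool is a bound, with the best leading constant, on the total variation of any chain of stratified AUCs (Theorem 4).

[12] describes a causal model in which an association reverses each time a covariate is added, and [4] constructs binary tables with any given number of reversals. These are existence results. Lower bounds on the confounding needed to explain a single association go back to [3]. That the AUC can reverse once without confounding is Hand's paradox [7, 5]. Covariate-adjusted ROC analysis is developed in [8], and [9] gives numerical examples of win statistics reversing under informative cluster size. We know of no published bound relating the number and size of AUC reversals to the cluster sizes. Among the ingredients used below, comparisons of the AUC with the Bhattacharyya distance appear in [1], the link between the Wilcoxon statistic and logistic shifts is classical [6], and stratified rank sums are due to [15].

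Section 2 gives the setting, two examples, and the theorems. Section 3 lists what remains open. The lemmas are proved after the references.

## 2 Main

### 2.1 Setting and Notation

As in [10], a cluster consists of control observations $X_1,\ldots,X_M$ and case observations $Y_1,\ldots,Y_N$. The counts $M,N\ge1$ have finite means, and the joint distribution is otherwise arbitrary. Let $\mu$ and $\nu$ be the counting measures of the controls and of the cases. With $\psi(x,y)=1\{x<y\}+\frac12 1\{x=y\}$, define the antisymmetric bilinear form

$$K(\mu,\nu)=\iint\left(\psi(x,y)-\tfrac12\right)\mu(dx)\,\nu(dy).$$

A *design* is a random cluster together with $\sigma$-fields $\mathcal F_0\subset\cdots\subset\mathcal F_L$, representing successively finer stratifications. Put

$$\mu_t=E(\mu\mid\mathcal F_t),\qquad m_t=E(M\mid\mathcal F_t),\qquad F_t=\mu_t/m_t,$$

and define $\nu_t,n_t,G_t$ in the same way from the cases. Thus $F_t$ and $G_t$ are the pooled control and case distributions in a stratum. We use the same letters for their distribution functions. The AUC of the stratum is $\frac12+a_t$, where $a_t=K(F_t,G_t)$, and the stratified AUC is

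$$\theta_t=\tfrac12+Ea_t.$$

If $\mathcal F_0$ is trivial, $\theta_0$ is the population AUC. If $\mathcal F_L$ determines the cluster, $\theta_L$ is the personalized AUC.

The *imbalance* of the design is

$$\kappa=\sum_{t=1}^L\kappa_t,\qquad \kappa_t=E\log\frac{m_{t-1}n_{t-1}}{m_tn_t}. \tag{1}$$

By Jensen's inequality $\kappa_t\ge0$, with equality only if step $t$ leaves both expected counts unchanged. Also

$$\kappa\le(\log EM-E\log M)+(\log EN-E\log N), \tag{2}$$

with equality when the chain runs from the population to the individual cluster. Each term on the right is Theil's mean log deviation [14].

Our object of study is the least imbalance that permits $L$ reversals with margin $\delta\in(0,\frac12)$:

$$\kappa^*(L,\delta)=\inf\left\{\kappa:\ (-1)^t(\theta_t-\tfrac12)\ge\delta\ \text{ for } t=0,\ldots,L\right\}.$$

Let $f,g$ be standard logistic densities whose locations differ by $\Delta>0$. Their AUC $\frac12+\delta$ and their Bhattacharyya distance, normalized as $B=-2\log\int\sqrt{fg}$, are given by

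$$\delta=\frac{\sinh\Delta-\Delta}{4\sinh^2(\Delta/2)},\qquad B(\delta)=2\log\frac{\sinh(\Delta/2)}{\Delta/2}. \tag{3}$$

The first equation defines $\Delta=\Delta(\delta)$. As $\delta\to0$, $\Delta\sim6\delta$ and $B(\delta)\sim3\delta^2$. At AUCs of $0.6$, $0.7$, $0.8$ and $0.9$, $B$ is about $0.03$, $0.13$, $0.34$ and $0.79$.

We write $\nabla a_t=a_t-a_{t-1}$, and likewise for other sequences. A sequence $b_t$ is *predictable* if $b_t$ is $\mathcal F_{t-1}$-measurable. The *centered midrank* of a distribution $H$ is the function $z\mapsto\frac12(H(z-)+H(z))-\frac12$.

It is convenient to let $\mu,\nu$ be any random measures with positive, integrable total masses. All the lower bounds on $\kappa$ hold in this generality, and the examples use ordinary clusters.

### 2.2 Examples

#### 2.2.1 Reversals with informative cluster sizes

Call a design *ordered* if almost surely $F_t\ge G_t$ everywhere for even $t$, and $F_t\le G_t$ everywhere for odd $t$. Then no stratum's ROC curve crosses the diagonal, and all the curves change sides at each step. For a binary marker this is the usual Simpson's paradox, repeated.

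Fix margins $\delta_0,\ldots,\delta_{L-1}\in(0,\frac12)$. We construct ordered designs, with $\mathcal F_0$ trivial, for which the margins $(-1)^t(\theta_t-\frac12)$ are arbitrarily close to $\delta_0,\ldots,\delta_{L-1},\frac12$, and $\kappa$ is arbitrarily close to $\sum_{t<L}B(\delta_t)$.

The construction runs backward. At level $L$ take one control and one case, at distinct points in the required order. Now suppose a design $\mathcal D$ has been built on levels $t+1,\ldots,L$, with a single stratum at level $t+1$. Rescale so that its marker values lie in $(0,1)$ and $m_{t+1}=n_{t+1}=1$. Assume $t$ is even; for odd $t$, exchange $f$ and $g$ below.

Let $f,g$ be logistic densities with locations $0$ and $\Delta(\delta_t)$. Cut the line into $(-\infty,-R]$, then $k$ equal subintervals of $(-R,R]$, and then $(R,\infty)$. Let $f_j,g_j$, $0\le j\le k+1$, be the masses of these pieces. Choose stratum $j$ at level $t+1$ with probability

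$$\pi_j=\frac{\sqrt{f_jg_j}}{\sum_i\sqrt{f_ig_i}}.$$

For $1\le j\le k$, stratum $j$ is a copy of $\mathcal D$ with the marker translated by $j$. Each of the two end strata has one control and one case, tied at $j+\frac12$, and is never subdivided. In every stratum $j$, multiply the control measure by $f_j/\pi_j$ and the case measure by $g_j/\pi_j$. Pool all the strata to form level $t$.

At the integers $1,\ldots,k+1$, $F_t-G_t$ equals the difference of the two logistic distribution functions at a point of $[-R,R]$. It is therefore bounded below by a positive number not depending on $k$. Between these integers it can fall by at most $\max_{1\le j\le k}g_j$, and outside them it is nonnegative. So the new design is ordered for large $k$.

Let $k\to\infty$ and then $R\to\infty$. Then $\theta_t\to\frac12+\delta_t$ and

$$\kappa_{t+1}=-2\log\sum_j\sqrt{f_jg_j}\to B(\delta_t).$$

The later margins and imbalances are those of $\mathcal D$ multiplied by $1-\pi_0-\pi_{k+1}$, which tends to 1. This completes the induction.

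The resulting design has finitely many strata and marker values. To obtain integer counts, multiply all the weights by a large constant and round each at random so as to preserve its mean. Within a final stratum the controls share one value and the cases share one value, so $\theta_L$ is the personalized AUC.

#### 2.2.2 Reversals with constant cluster sizes

If ROC curves may cross the diagonal, some reversals are free. Let $M=N=1$, so that $\kappa=0$. Let $\xi_1,\ldots,\xi_n$ be independent fair signs, where $n=L+1$, and let $\mathcal F_t=\sigma(\xi_1,\ldots,\xi_t)$. Put

$$X=\sum_j3^{-j}\xi_j,\qquad W=1\Big\{\sum_j(-1)^{j-1}\xi_j>0\Big\}.$$

Let $Y=X$ if $W=1$, and otherwise let $Y=\pm1$ according to an independent fair coin.

The centered midrank of $X$ in its stratum at level $t$ is $\sum_{j>t}2^{t-j-1}\xi_j$. By symmetry $E(W\xi_j)=(-1)^{j-1}e$, where $e=E|\sum_j\xi_j|/(2n)$. Hölder's inequality and $E(\sum_j\xi_j)^4\le3n^2$ give $e\ge1/(2\sqrt{3n})$. Therefore

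$$(-1)^t(\theta_t-\tfrac12)=e\left(\tfrac14-\tfrac18+\cdots\right)\ge\frac e8\ge\frac1{40\sqrt L}.$$

Thus $\kappa^*(L,\delta)=0$ whenever $\delta^2L\le1/1600$.

### 2.3 The Exact Price for Ordered Designs

Among ordered designs, the first example cannot be improved.

**Theorem 1.** *Let $\delta_0,\ldots,\delta_L\in(0,\frac12)$. The infimum of $\kappa$ over ordered designs satisfying $(-1)^t(\theta_t-\frac12)\ge\delta_t$ for all $t$ is*

$$\sum_{t=0}^{L-1}B(\delta_t).$$

**Lemma 2.** *In any design, if $\theta_{t-1}\ge\frac12+\delta$ with $0<\delta<\frac12$, then*

$$\kappa_t\ge B(\delta)-\Delta(\delta)\,E\sup_z\big(F_t(z)-G_t(z)\big).$$

*Proof of Theorem 1.* For odd $t$ the supremum in Lemma 2 is zero, so $\kappa_t\ge B(\delta_{t-1})$. Exchanging cases and controls gives the same bound for even $t$. For the reverse inequality, use Section 2.2.1 with slightly larger margins, and the continuity of $B$. □

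For example, suppose the population AUC is $0.8$, although in every cluster the cases are stochastically no larger than the controls. Then the right side of (2) is at least $B(0.3)\approx0.34$.

### 2.4 The Asymptotic Price in General

We now drop the assumption of order and require only that the average AUC reverse.

**Theorem 3.**

1. *If $\delta\to0$ and $\delta^2L\to\infty$, then*
$$\kappa^*(L,\delta)=(3+o(1))\,\delta^2L.$$
2. *If $\delta\to0$ and $\delta^2L\to\lambda\in(0,\infty)$, then*
$$3\lambda-2\log(1+3\lambda)-4\le\liminf\kappa^*(L,\delta)\le\limsup\kappa^*(L,\delta)\le3\lambda.$$
3. *For all $L$ and $\delta$,*
$$B(\delta)-(\tfrac12-\delta)\Delta(\delta)\le\frac{\kappa^*(L,\delta)}L\le B(\delta).$$

By (3), $(\frac12-\delta)\Delta\sim\Delta^2e^{-\Delta}\to0$ as $\delta\to\frac12$. So $B(\delta)$ is the asymptotic price of a reversal for both small and large margins. Section 2.2.2 shows that the condition $\delta^2L\to\infty$ cannot be omitted from part 1.

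Parts 1 and 2 rest on the following inequality, which does not require the AUCs to alternate.

**Theorem 4.** *There is an absolute constant $c$ such that every design satisfies*

$$\sum_{t=1}^L|\theta_t-\theta_{t-1}|\le\sqrt{\tfrac43L\big(\kappa+2\log(1+\kappa)+4\big)}+c(1+\kappa)L^{4/9}.$$

The designs of Section 2.2.1 have total variation about $2\delta L$ and imbalance about $3\delta^2L$, so $\frac43$ cannot be lowered.

*Proof of Theorem 3.* The upper bound in part 3 follows from Theorem 1, and it implies the upper bounds in parts 1 and 2. For the lower bound in part 3, note that

$$F_t(z)-G_t(z)\le F_t(z)(1-G_t(z))\le\tfrac12+a_t.$$

For odd $t$, the expected supremum in Lemma 2 is therefore at most $\theta_t\le\frac12-\delta$. For even $t$, exchange the classes.

In part 2, let $k\le3\lambda$ be a limit point of $\kappa^*(L,\delta)$. Apply Theorem 4 to nearly optimal designs. The left side is at least $2\delta L$. Dividing by $\sqrt L$ and passing to the limit gives $3\lambda\le k+2\log(1+k)+4$, and the claim follows.

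For part 1, observe that the first $L$ and the last $L'$ steps of a design are themselves designs. After exchanging the classes in the second one if $L$ is odd, we obtain

$$\kappa^*(L+L',\delta)\ge\kappa^*(L,\delta)+\kappa^*(L',\delta).$$

Fix $\lambda$ and put $\ell=\lceil\lambda/\delta^2\rceil$. Then $\kappa^*(L,\delta)\ge\lfloor L/\ell\rfloor\kappa^*(\ell,\delta)$, so by part 2

$$\liminf\frac{\kappa^*(L,\delta)}{\delta^2L}\ge3-\frac{2\log(1+3\lambda)+4}\lambda.$$

Let $\lambda\to\infty$. □

The proof of Theorem 4 tracks the overlap of the case and control distributions on a growing grid of marker values. Any movement of the AUC consumes overlap, whether or not the cluster sizes vary, and only imbalance can restore it.

Two lemmas are needed. The first concerns the ranks of one observation in successive strata. The bound in its first part is attained, up to end effects, by independent ranks and alternating signs.

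**Lemma 5.** *Let $Z$ be a real random variable on a probability space with a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_L$. Let $v_t$ be the centered midrank of the conditional distribution $H_t$ of $Z$ given $\mathcal F_t$. For predictable $b_t$ with $|b_t|\le1$, put $S=\sum_{t=1}^Lb_t\nabla v_t(Z)$. Then*

1. $ES^2\le\frac13\sum_tE|b_t|$;
2. $|E(S\,1\{Z\in C\})|\le\frac12\sqrt{P(Z\in C)}$ *for every nonrandom interval $C$.*

The *cells* of a finite set $T\subset\mathbb R$ are its points and the open intervals making up its complement. The overlap at level $t$ is

$$\alpha_t(T)=\sum_{\text{cells }C\text{ of }T}\sqrt{F_t(C)G_t(C)}\in[0,1].$$

**Lemma 6.** *Consider a design with $\mathcal F_0$ trivial and $m_0=n_0=1$. Put $w_t=(m_t+n_t)/2$ and $\eta_t=m_tn_t/w_t$. Let $T$ be a nonrandom finite set, let $h>0$, and let $b_t$ be predictable with $|b_t|\le1$. There is an $\mathcal F_L$-measurable set $T'\supset T$, with at most $2\sum_t|b_t|/h$ additional points, such that*

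$$\gamma=\alpha_0(T)-E\left(\sqrt{m_Ln_L}\,\alpha_L(T')\right)$$

*is nonnegative and*

$$E\sum_tb_t\nabla(\eta_ta_t)\le\Big(\tfrac83\,\gamma\,E\sum_t|b_t|w_{t-1}\Big)^{1/2}+\sqrt{2|T|+1}+2h.$$

*Proof of Theorem 4.* Assume $\kappa<\infty$. Both sides depend only on the law of the martingale $(\mu_t,\nu_t)$. We may therefore work on its path space with its natural filtration, where regular conditional probabilities exist. Let $\epsilon_t$ be the sign of $E(\nabla a_t\mid\mathcal F_{t-1})$. It suffices to bound

$$\mathcal V=E\sum_t\epsilon_t\nabla a_t=\sum_tE\,|E(\nabla a_t\mid\mathcal F_{t-1})|.$$

For any stopping times $0=\sigma_0\le\cdots\le\sigma_L=L$, the ratios $x_i=m_{\sigma_{i+1}}/m_{\sigma_i}$ and $x_i'=n_{\sigma_{i+1}}/n_{\sigma_i}$ have mean 1 given $\mathcal F_{\sigma_i}$. Since $(\sqrt x-1)^2\le x-1-\log x$,

$$\sum_iE\left((\sqrt{x_i}-1)^2+(\sqrt{x_i'}-1)^2\right)\le-\sum_iE\log(x_ix_i')=\kappa. \tag{4}$$

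*Step 1: epochs.* Put $s=L^{-1/18}$ and $r=1+s\le2$. Starting from $\sigma_0=0$, let $\sigma_{i+1}$ be the first $t>\sigma_i$ at which $m_t/m_{\sigma_i}$ or $n_t/n_{\sigma_i}$ lies outside $(1/r,r)$. Set $\sigma_{i+1}=L$ if there is no such $t$. Epoch $i$ consists of the steps $\sigma_i<t\le\sigma_{i+1}$.

Outside $(1/r,r)$ we have $|\sqrt x-1|\ge s/4$. By (4), the expected number of nonempty epochs satisfies

$$\sum_iP(\sigma_i<L)\le1+16\kappa/s^2. \tag{5}$$

*Step 2: movement consumes overlap.* Start with $T_0=\emptyset$. On the event $\sigma_i<L$, condition on $\mathcal F_{\sigma_i}$ and apply Lemma 6 to the filtration $(\mathcal F_{(\sigma_i+j)\wedge\sigma_{i+1}})_{j\le L}$, with the measures divided by $m_{\sigma_i}$ and $n_{\sigma_i}$. Take $T=T_i$ and $h=L^{1/3}$. Take $b_t=\epsilon_t/(r\eta_{t-1})$ during the epoch and $b_t=0$ afterward. Here $\eta$ and $w$ are computed from the normalized measures.

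Before the epoch ends, $\eta$ and $w$ lie in $(1/r,r)$. Hence $|b_t|\le1$ and $|b_t|w_{t-1}\le r$.

Let $T_{i+1}$ and $\gamma_i$ be the set and the number given by the lemma. The added points are explicit quantiles, so $T_{i+1}$ is $\mathcal F_{\sigma_{i+1}}$-measurable. On $\sigma_i=L$, put $T_{i+1}=T_i$ and $\gamma_i=0$. Since the epochs are disjoint, $|T_i|\le2L^{2/3}$ for all $i$. The last two terms in Lemma 6 thus sum to at most $5L^{1/3}$.

Put $y_t=\eta_t/\eta_{t-1}$, with both terms normalized for the epoch containing step $t$, and put $\Gamma=\sum_iE\gamma_i$. Summing over the epochs and using Cauchy–Schwarz and (5),

$$E\sum_t\epsilon_t(y_ta_t-a_{t-1})\le r^{3/2}\sqrt{\tfrac83\Gamma L}+10L^{1/3}(1+16\kappa/s^2). \tag{6}$$

*Step 3: only imbalance restores overlap.* Write $\alpha^{(i)}=\alpha_{\sigma_i}(T_i)$, and write $E_i$ for expectation given $\mathcal F_{\sigma_i}$. We have $E_i\sqrt{x_ix_i'}\le1$. By the definition of $\gamma_i$, for every $u>0$,

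$$E_i\left(\sqrt{x_ix_i'}\,(\alpha^{(i+1)}+u)\right)\le\alpha^{(i)}+u-\gamma_i.$$

Take logarithms. Jensen's inequality and $\alpha^{(i)}\le1$ give

$$\tfrac12E_i\log(x_ix_i')+E_i\log(\alpha^{(i+1)}+u)\le\log(\alpha^{(i)}+u)-\frac{\gamma_i}{1+u}.$$

The sum over $i$ telescopes in expectation, so

$$\Gamma\le(1+u)\left(\tfrac12\kappa+\log(1+1/u)\right).$$

Take $u=2/\kappa$, or let $u\to\infty$ if $\kappa=0$. Then

$$2\Gamma\le\kappa+2\log(1+\kappa)+4. \tag{7}$$

*Step 4: removing the factors $y_t$.* We have

$$y_ta_t-a_{t-1}=\nabla a_t+(y_t-1)a_{t-1}+(y_t-1)\nabla a_t. \tag{8}$$

For a single step $t$, write $x=m_t/m_{t-1}$, $x'=n_t/n_{t-1}$ and $e_t=(\sqrt x-1)^2+(\sqrt{x'}-1)^2$. Applying (4) to the deterministic times gives $\sum_tEe_t\le\kappa$.

Since $\eta$ is a harmonic mean, $1/y_t=p/x+(1-p)/x'$ for an $\mathcal F_{t-1}$-measurable $p\in(0,1)$. By Cauchy–Schwarz,

$$0\le px+(1-p)x'-y_t=\frac{p(1-p)(x-x')^2}{px'+(1-p)x}\le(\sqrt x-\sqrt{x'})^2\le2e_t.$$

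The conditional mean of $px+(1-p)x'$ is 1, and $|a_{t-1}|\le\frac12$. Therefore

$$\Big|E\sum_t\epsilon_t(y_t-1)a_{t-1}\Big|\le\kappa.$$

Next, $y_t$ lies between $x$ and $x'$, so $|y_t-1|\le e_t+2\sqrt{e_t}$. Moreover $|\nabla a_t|\le1$ and

$$\sum_tE(\nabla a_t)^2=Ea_L^2-Ea_0^2-2\sum_tE(a_{t-1}\nabla a_t)\le\tfrac14+\mathcal V.$$

It follows that

$$E\sum_t|y_t-1|\,|\nabla a_t|\le\kappa+2\sqrt{\kappa(\mathcal V+\tfrac14)}\le\kappa+\frac s2\left(\mathcal V+\tfrac14\right)+\frac{2\kappa}s.$$

Combining these bounds with (6) and (8),

$$\left(1-\tfrac s2\right)\mathcal V\le r^{3/2}\sqrt{\tfrac83\Gamma L}+10L^{1/3}\left(1+\frac{16\kappa}{s^2}\right)+2\kappa+\frac s8+\frac{2\kappa}s.$$

Finally, $r^{3/2}/(1-s/2)\le1+5s$, and $s\sqrt L=L^{1/3}/s^2=L^{4/9}$. The theorem now follows from (7). □

## 3 Discussion/Conclusion

The bounds hold for every distribution of clusters, including the empirical distribution of a sample. There the population AUC is the estimator of [11], and the right side of (2) is a function of the observed counts. The bounds then hold simultaneously for all markers and all nested stratifications, including those chosen after seeing the data. They describe the worst case, and the designs that approach it use markers with many distinct values.

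We have not settled the following questions:

1. By superadditivity, $\lim_L\kappa^*(L,\delta)/L$ exists for each $\delta$. Theorem 3 shows that it is asymptotic to $B(\delta)$ as $\delta\to0$ and as $\delta\to\frac12$. Does it equal $B(\delta)$ for every $\delta$, as it does for ordered designs?
2. Can the logarithmic term in part 2 of Theorem 3 be replaced by a constant?
3. What is the price of a reversal when the marker is restricted to a given number of categories?

---

The proofs of the lemmas use two standard facts.

(A) If $Z\sim H$ and $\zeta$ is an independent uniform variable on $(0,1)$, then $H(Z-)+\zeta(H(Z)-H(Z-))-\frac12$ is uniform on $(-\frac12,\frac12)$ [13]. Its average over $\zeta$ is the centered midrank of $Z$.

(B) Among couplings of two bounded random variables with given marginals, the comonotone coupling maximizes the expected product [2].

*Proof of Lemma 2.* Put $d=\Delta/2$, $\beta=2\sinh d$ and $\rho=d/\sinh d$. By (3), $B(\delta)=-2\log\rho$ and $\beta\delta=\cosh d-\rho$. Let $v$ be the centered midrank of $H=(F_{t-1}+G_{t-1})/2$, and define the $\mathcal F_{t-1}$-measurable function

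$$\phi=\sqrt{1+\beta^2v^2}+\beta v.$$

Then $1/\phi=\sqrt{1+\beta^2v^2}-\beta v$, and $\log\phi$ is nondecreasing with values in $[-d,d]$. For $j=t-1,t$, put

$$\Psi_j=\int\phi\,dF_j\int\phi^{-1}dG_j.$$

Both $m_j\int\phi\,dF_j$ and $n_j\int\phi^{-1}dG_j$ are martingales over this step. By Jensen's inequality,

$$\kappa_t\ge E\log\Psi_t-E\log\Psi_{t-1}. \tag{9}$$

Antisymmetry of $K$ gives $\int v\,d(G_{t-1}-F_{t-1})=a_{t-1}$. By (A) and convexity,

$$\int\sqrt{1+\beta^2v^2}\,dH\le\int_{-1/2}^{1/2}\sqrt{1+\beta^2u^2}\,du=\tfrac12(\cosh d+\rho).$$

Bounding the geometric mean by the arithmetic mean,

$$\sqrt{\Psi_{t-1}}\le\tfrac12(\cosh d+\rho)-\tfrac12\beta a_{t-1}=\rho-\tfrac12\beta(a_{t-1}-\delta).$$

Since $Ea_{t-1}\ge\delta$, we obtain $E\log\Psi_{t-1}\le2\log E\sqrt{\Psi_{t-1}}\le-B(\delta)$.

At level $t$, Jensen's inequality gives

$$\log\Psi_t\ge\int\log\phi\,d(F_t-G_t)=\int_{-d}^d(F_t-G_t)\{z:\log\phi(z)>y\}\,dy.$$

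Each set in the last integral is an upper half-line. The integrand is therefore at least $-\sup_z(F_t(z)-G_t(z))$. Substituting both bounds into (9) proves the lemma. □

*Proof of Lemma 5.* 1. Take one uniform variable $\zeta$, independent of $Z$ and $\mathcal F_L$, and put

$$V_t=H_t(Z-)+\zeta\big(H_t(Z)-H_t(Z-)\big)-\tfrac12.$$

By (A), $V_t$ is uniform on $(-\frac12,\frac12)$ and independent of $\mathcal F_t$. Since $S$ is the average over $\zeta$ of $\tilde S=\sum_tb_t\nabla V_t$, it suffices to bound $E\tilde S^2$.

Let $j\le t$. Given $\mathcal F_t$, both $V_j$ and $V_t$ are nondecreasing functions of $(Z,\zeta)$ in the lexicographic order, so they are comonotone. For $t<L$, $V_{t+1}$ has the same conditional distribution as $V_t$. Apply (B) conditionally, comparing $V_t$ first with an independent uniform variable and then with $V_{t+1}$. This gives

$$E(V_jV_t\mid\mathcal F_t)\ge0,\qquad E(V_j\nabla V_{t+1}\mid\mathcal F_t)\le0.$$

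Fix $k$, and let $j$ be $k-1$ or $k$. For $t>k$, the product $b_kb_t$ is $\mathcal F_{t-1}$-measurable and at most $|b_k|$ in absolute value. Hence

$$\sum_{t>k}\big|E(b_kb_tV_j\nabla V_t)\big|\le-\sum_{t>k}E(|b_k|V_j\nabla V_t)=E\big(|b_k|V_j(V_k-V_L)\big)\le E(|b_k|V_jV_k).$$

Expanding the square,

$$\begin{aligned}E\tilde S^2&\le\sum_kE\Big(|b_k|\big((V_k-V_{k-1})^2+2V_k^2+2V_{k-1}V_k\big)\Big)\\&=\sum_kE\Big(|b_k|\big(3V_k^2+V_{k-1}^2\big)\Big)=\frac13\sum_kE|b_k|.\end{aligned}$$

2\. Let $C^-$ and $C^+$ be the parts of the line to the left and to the right of $C$. Put $p_t=H_t(C)$ and $u_t=\frac12(H_t(C^-)-H_t(C^+))$. Both are martingales. Comparisons between two points of $C$ cancel by antisymmetry, so $\int_Cv_t\,dH_t=p_tu_t$. Therefore

$$E(S\,1\{Z\in C\})=\sum_tE\big(b_t\nabla(p_tu_t)\big)=\sum_tE(b_t\nabla p_t\nabla u_t).$$

By Cauchy–Schwarz and the orthogonality of martingale increments, the absolute value of this sum is at most $(Ep_L^2\,Eu_L^2)^{1/2}\le\frac12\sqrt{P(Z\in C)}$. □

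*Proof of Lemma 6.* On $\Omega\times\mathbb R$, with second coordinate $Z$, define the probability measures

$$\mathsf F(d\omega,dz)=P(d\omega)\mu_L(dz),\qquad\mathsf G(d\omega,dz)=P(d\omega)\nu_L(dz),\qquad Q=\tfrac12(\mathsf F+\mathsf G).$$

On $\mathcal F_t$, $Q$ has density $w_t$ with respect to $P$. Under $Q$, the conditional distribution of $Z$ given $\mathcal F_t$ is $H_t=(\mu_t+\nu_t)/(2w_t)$. Define $v_t$ and $S$ as in Lemma 5. By antisymmetry,

$$\int v_t\,d(\nu_t-\mu_t)=\frac{K(\mu_t+\nu_t,\ \nu_t-\mu_t)}{2w_t}=\frac{K(\mu_t,\nu_t)}{w_t}=\eta_ta_t.$$

This identity and part 1 of Lemma 5 give

$$E\sum_tb_t\nabla(\eta_ta_t)=\int S\,d(\mathsf G-\mathsf F),\qquad E_QS^2\le\tfrac13E\sum_t|b_t|w_{t-1}. \tag{10}$$

Let $\bar H=\sum_t|b_t|(H_t+H_{t-1})$, a measure of total mass $2\sum_t|b_t|$. Form $T'$ by adding to $T$ the points $\inf\{z:\bar H(z)\ge jh\}$, for the integers $j\ge1$ with $jh<\bar H(\mathbb R)$. Each open cell of $T'$ has $\bar H$-mass at most $h$. So $S$, as a function of $z$, oscillates by at most $h$ on every cell.

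Let $\mathcal G$ be generated by $\mathcal F_L$ and the cell of $T'$ containing $Z$, and put $S'=E_Q(S\mid\mathcal G)$. Then $|S-S'|\le h$. Let $f$ and $g$ be the densities of $\mathsf F$ and $\mathsf G$ with respect to $Q$ on $\mathcal G$. Then $f+g=2$ and

$$\int S\,d(\mathsf G-\mathsf F)\le E_Q\big(S'(g-f)\big)+2h. \tag{11}$$

When $Z$ lies in the cell $C'$ of $T'$, we have $f=\mu_L(C')/(w_LH_L(C'))$, and similarly for $g$. Hence

$$E_Q\sqrt{fg}=E\left(\sqrt{m_Ln_L}\,\alpha_L(T')\right).$$

Now let $C$ be a cell of $T$, and write $p=F_0(C)$ and $q=G_0(C)$. Cells with $p+q=0$ may be ignored. Put

$$\gamma_C=\sqrt{pq}-E_Q\big(\sqrt{fg}\,1\{Z\in C\}\big).$$

By Cauchy–Schwarz $\gamma_C\ge0$, and $\sum_C\gamma_C=\gamma$. On the event $Z\in C$, decompose

$$g-f=D+\frac{2(q-p)}{p+q},\qquad D=\frac{2(pg-qf)}{p+q}. \tag{12}$$

Since $(\sqrt{pg}+\sqrt{qf})^2\le(p+q)(f+g)=2(p+q)$,

$$E_Q\big(D^2\,1\{Z\in C\}\big)\le\frac8{p+q}E_Q\Big((\sqrt{pg}-\sqrt{qf})^2\,1\{Z\in C\}\Big)=\frac{16\sqrt{pq}}{p+q}\gamma_C\le8\gamma_C.$$

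Thus $E_Q(S'D)\le(8\gamma E_QS^2)^{1/2}$. By (10), this is at most the first term in the asserted bound.

The other term of (12) is constant on each cell of $T$ and at most 2 in absolute value. The event $Z\in C$ belongs to $\mathcal G$, so $S'$ and $S$ have the same integral over it. By part 2 of Lemma 5, this term contributes to (11) at most

$$2\sum_C\big|E_Q(S\,1\{Z\in C\})\big|\le\sum_C\sqrt{Q(Z\in C)}\le\sqrt{2|T|+1}.$$

Together with (10) and (11), this proves the lemma. □
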